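# Learning-Based Control of Markovian Switching Systems under Mode-Conditional Chance Constraints: A Cover-Time Lower Bound and a Matching Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markovian switching systems with a fixed initial mode, whose chance constraints must hold given the current mode for every positive transition kernel. This is weaker than the closed-loop guarantee stated by Schuurmans and Patrinos for learning-based distributionally robust MPC, and we show that their scheme can fail it. The obstruction applies to every controller. Given that some specified mode is still unvisited, the controller must guard against each change of mode with probability at least $1-\alpha$, where $\alpha$ is the allowed violation rate, however much data it holds. Conversely, we prove a concentration inequality for Markov chains conditioned on their endpoint, which holds for every kernel once all modes have been visited. It gives a learner that meets the requirement. For polynomially decaying confidence levels, its radius after the cover time is asymptotically the usual one. When the graph of possible transitions is known, the threshold for learning all transitions becomes the first time at which the visited modes meet every cycle.

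## I. Introduction

Chance constraints allow a controller to disregard transitions that are unlikely. If the transition probabilities are unknown, the controller has to infer from its own trajectory which transitions these are.

Schuurmans and Patrinos [1] proposed a distributionally robust (DR) model predictive control (MPC) scheme for this task and developed it further in [2]. The scheme places an ambiguity set around the empirical transition probabilities of the current mode and shrinks it as that mode is revisited. According to [1, Cor. IV.3], the closed loop then satisfies its chance constraints *conditionally on the current state and mode*. In this paper, we determine how much learning is compatible with such a guarantee, even if one conditions on the mode alone.

For independent data, distribution-free validity given a continuous covariate is essentially impossible, whereas validity given a finite label is obtained by treating each label separately [3], [4]. One might expect the same for the finitely many modes of a Markov chain. However, conditioning on the current mode turns the data into a Markov bridge. The finite-sample guarantees for Markov chains in [5]–[8] do not condition on the endpoint. Cover times appear in [6] because every row of the kernel is to be estimated, whereas here they will matter for a single row. Bridges are studied in [9], but under structural conditions on the generator.

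Our contributions are the following. (i) We prove a lower bound for all plants and all controllers, including randomized ones. Without prior knowledge of the transition graph, one unvisited mode makes the data on every change of mode useless for relaxing the constraint (Theorem III.1). (ii) We prove that, after the cover time, the empirical transition probabilities of the current mode concentrate under the bridge law, with no mixing assumption and no lower bound on the probability of the endpoint (Theorem IV.3). (iii) We derive a learner for the scheme of [1] that meets the mode-conditional constraint. For a known transition graph and a recurrent initial mode, we characterize the kernels that can be learned under this constraint (Corollaries IV.5 and IV.6).

### A. Notation

We write $w_{[0,t]}=(w_0,\dots,w_t)$ and denote the probability simplex in $\mathbb R^M$ by $\Delta_M$. The $i$th row of a matrix $P$ is $P_i$, and $p(A)=\sum_{v\in A}p_v$. The *weight* of a walk is the product of the entries of $P$ along its steps, and its *length* is the number of steps. Cycles are directed and include self-loops. Conditional probabilities are asserted only when the conditioning event has positive probability.

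## II. Problem statement

Consider the system
$$x_{t+1}=f(x_t,u_t,w_{t+1}),$$
where $(w_t)$ is an observed Markov chain on $W=\{1,\dots,M\}$, $M\ge2$, with unknown kernel $P$. As in [1], the pair $(x_0,w_0)$ is fixed.

Prior knowledge is described by a strongly connected directed graph $G$ on $W$. Let $\mathcal P$ be the set of kernels that vanish off the edges of $G$, and $\mathcal P^\circ\subseteq\mathcal P$ the set of those that are positive on all edges. The setting of [1] is the *complete* graph, with all self-loops.

A *controller* selects $u_t$ as a function of $w_{[0,t]}$ and of a random seed, which is independent of the chain and has a law that does not depend on $P$. We write $\mathbb P_P$, or simply $\mathbb P$, for the resulting probability. Fix a constraint function $g$ and a violation rate $\alpha\in(0,1)$.

**Definition II.1** (Mode safety). A controller is *mode-safe* if
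$$\mathbb P_P[g(x_t,u_t,w_t,w_{t+1})>0\mid w_t=i]\le\alpha \tag{1}$$
for all $P\in\mathcal P^\circ$, $t\in\mathbb N$ and $i\in W$.

By the tower property, the guarantee stated in [1, Cor. IV.3] implies (1). Our lower bound therefore applies to that guarantee too.

**Remark II.2** (Conditioning on the state). For general plants, conditioning on $x_t$ as well leaves no room for deterministic learning. Suppose that the state includes the stable subsystem
$$\chi_{t+1}=\tfrac1{2M}\begin{bmatrix}M&w_{t+1}-1\\0&1\end{bmatrix}\chi_t,\qquad \chi_0=(0,1).$$
The base-$M$ digits of the first entry of $(2M)^t\chi_t$ determine $w_{[0,t]}$. A deterministic controller would then need $P_{w_t}(\{v:g(x_t,u_t,w_t,v)>0\})\le\alpha$ after every history and for every $P\in\mathcal P^\circ$. This forces $g\le0$ on every edge.

The weaker requirement (1) is not automatic either.

**Example II.3** (The scheme of [1] need not be mode-safe). Let $M=2$, $w_0=1$, $x_0=1$ and
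$$f(x,u,v)=\tfrac x2-u,\qquad g(x,u,w,v)=u-\tfrac x4\,1_{v=1}.$$
Take horizon one, stage cost $x^2+u^2$, terminal cost $2x^2$ and terminal set $[0,1]$. The input $u=0$ verifies the terminal invariance and decrease conditions of [1].

Use the $\ell_1$ learner of [1, Ex. II.5] with $\beta_t=\frac\alpha2(1+t)^{-2}$ and $\hat\alpha_t=(\alpha-\beta_t)/(1-\beta_t)$. Let $\bar p_t$ be the largest probability of mode 2 in the ambiguity set. The DR average value-at-risk constraint reads
$$u_t\le \tfrac{x_t}4\max\{0,\,1-\bar p_t/\hat\alpha_t\}.$$
It is active, because the unconstrained minimizer is $x_t/3$. Hence $x_{t+1}\in[x_t/4,x_t/2]$. Along the history $(1,\dots,1)$ we have $\bar p_t\to0$, so $u_t>0$ for all large $t$. Fix such a $t$ and let
$$P=\begin{bmatrix}\epsilon&1-\epsilon\\ \eta&1-\eta\end{bmatrix}.$$
Since $\mathbb P[w_t=1]\le\epsilon^t+t\eta$, the left side of (1) for $i=1$ is at least $(1-\epsilon)\epsilon^t/(\epsilon^t+t\eta)$. This can be made arbitrarily close to one.

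The reason is that the proof of [1, Prop. III.1] uses the unconditional coverage of the ambiguity set where conditional coverage is required. Its unconditional conclusion is unaffected. We will see that conditional coverage is governed by the following stopping time.

**Definition II.4** (Traps and threshold). A nonempty set $U\subseteq W$ is a *trap* if every mode in $U$ has an edge into $U$. Let $T_U=\inf\{t\ge0:w_t\in U\}$, $T_j=T_{\{j\}}$, $S_t=\{w_0,\dots,w_t\}$ and
$$\tau=\inf\{t: S_t\text{ meets every cycle of }G\}.$$

Every cycle is a trap and every trap contains a cycle. Thus $t<\tau$ exactly when some trap is unvisited. For complete $G$, every singleton is a trap and $\tau$ is the cover time.

## III. A lower bound for all controllers

We say that the controller is *exposed to mode $k$* at time $t$ if the event
$$E_t(k)=\{g(x_t,u_t,w_t,k)>0\}$$
occurs. Exposure with probability $\alpha$ requires no data, since one may ignore the constraint on the toss of a coin. The next result shows that, next to an unvisited trap, data do not permit more.

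**Theorem III.1** (Lower bound). *Consider any plant and any mode-safe controller. Let $U$ be a trap, and let $(i,k)$ be an edge with $k\ne i$ such that $k$ has an edge into $U$. Then, for all $P\in\mathcal P$ and $t\in\mathbb N$,*
$$\mathbb P_P[E_t(k)\mid w_t=i,\ T_U>t]\le\alpha. \tag{2}$$
*In particular, if $G$ is complete, then (2) holds for every singleton $U=\{j\}$ and every $k\ne i$.*

The mode $k$ need not be the unvisited one. The proof relies on the classical invariance of bridges under Doob transforms (see [9] and its references).

*Proof.* After clearing denominators, (1) and (2) are non-strict inequalities between polynomials in $P$. Hence (1) extends to all of $\mathcal P$, and it suffices to prove (2) for $P\in\mathcal P^\circ$. We may assume that the conditioning event has positive probability, so that $w_0,i\notin U$.

Choose an edge $(a,b)$ with $a\notin U$ and $b\in U$ as follows. If $k\in U$, take $(a,b)=(i,k)$. Otherwise, take $a=k$ and any successor $b\in U$ of $k$. For $\lambda\in(0,1)$, define
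$$h_y=\mathbb E_y\big[\lambda^{T_a}1_{T_a<T_U}\big],\qquad H=\{y:h_y>0\},$$
where $\mathbb E_y$ refers to the $P$-chain started at $y$. Then $h_a=1$, $h$ vanishes on $U$, and
$$h_y=\lambda\sum_zP_{yz}h_z\le\lambda\qquad\text{for }y\notin U\cup\{a\}.$$
We have $i\in H$. Consequently, every walk in $G$ that ends at $i$ and avoids $U$ lies in $H$. In particular, $w_0\in H$.

We now construct a kernel $P'\in\mathcal P$. For $y\in H$, put $P'_{yz}=\lambda P_{yz}h_z/h_y$. These rows sum to one, except for row $a$, whose sum is at most $\lambda$. Add its missing mass to the entry $(a,b)$. Choose the rows indexed by $U$ to be supported in $U$, which is possible because $U$ is a trap. Copy the remaining rows from $P$.

Under $P'$, the chain can leave $H$ only by entering $U$, and it never leaves $U$. Hence every walk of positive $P'$-weight from $w_0$ to $i$ stays in $H$. For a walk in $H$ from $w_0$ to $i$ of length $t$, the $P'$-weight is the $P$-weight times the constant $\lambda^th_i/h_{w_0}$. Therefore,
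$$\mathbb P_{P'}[w_{[0,t]}\in\cdot\mid w_t=i]=\mathbb P_P[w_{[0,t]}\in\cdot\mid w_t=i,\ T_U>t].$$
Applying (1) to $P'$ and using the Markov property gives
$$\alpha\ge P'_{ik}\;\mathbb P_P[E_t(k)\mid w_t=i,\ T_U>t].$$

If $k\in U$, then $P'_{ik}\ge1-\lambda$. Otherwise, $a=k\ne i$ and $h_i\le\lambda P_{ik}+\lambda^2$, so $P'_{ik}\ge P_{ik}/(P_{ik}+\lambda)$. In both cases, letting $\lambda\to0$ yields (2). ∎

**Remark III.2** (Scope). The delay is not controlled by the mixing time. Let $G$ be complete, and suppose that a mode $j\ne w_0$ is entered with probability at most $\eta$ per step. Then (2) gives
$$\mathbb P[E_t(k),\,w_t=i]\le\alpha\,\mathbb P[w_t=i]+\eta t\qquad(k\ne i),$$
even if the modes are independent. The bound does rely on (1) being required for kernels under which $\{w_t=i\}$ is very unlikely. If $\mathbb P[w_t=i]\ge c$ were known in advance, multiplying the unconditional confidence parameter by $c$ would suffice.

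## IV. Conditionally valid ambiguity sets

### A. Concentration given the current mode

Let $n_t=|\{s<t:w_s=w_t\}|$. For $n_t\ge1$, let $\hat p_t\in\Delta_M$ be the empirical distribution of the modes that followed these $n_t$ visits.

We cannot divide an unconditional bound by $\mathbb P[w_t=i]$, which may be arbitrarily small. Instead, we remove most of the sample from the trajectory and replace it by a likely loop of exactly the same length. The first lemma shows that a suitable length exists, even for periodic chains. The second shows that, after $\tau$, the trajectory has a place where the loop can be inserted.

**Lemma IV.1** (Likely return times). *For every kernel $P$ on $W$, there is a mode $y$ with the following property. From any finite list of positive integers, one can discard at most $3M$ entries so that the sum $L$ of the others satisfies $(P^L)_{yy}\ge e^{-2(M-1)}$.*

**Lemma IV.2** (Loop insertion). *For all $P\in\mathcal P$, $y,i\in W$ and $s,L\in\mathbb N$,*
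$$(P^L)_{yy}\;\mathbb P[w_s=i,\ \tau\le s]\le M\,\mathbb P[w_{s+L}=i].$$

**Theorem IV.3** (Bridge concentration). *For all $P\in\mathcal P$, $t\in\mathbb N$, $i\in W$, real $m\ge1$, $\epsilon>0$ and integers $q\ge3$,*
$$\mathbb P\big[\tau\le t,\ n_t\ge m,\ \|\hat p_t-P_i\|_1\ge\epsilon\ \big|\ w_t=i\big]\le\exp\Big(6q^2M-\big(1-\tfrac2q\big)\frac{m\epsilon^2}2\Big).$$

*Proof.* See the Appendix for all three statements. ∎

For comparison, the Bretagnolle–Huber–Carol bound for $m$ independent samples, used in [2, Prop. III.10], is $\exp(M\ln2-m\epsilon^2/2)$. Theorem IV.3 keeps the linear dependence on $M$ and approaches the same rate as $q$ grows.

### B. Constraint satisfaction and consistency

For $\beta\in(0,1]$, let $q=\max\{4,\lceil(\ln(1/\beta))^{1/3}\rceil\}$ and
$$r(n,\beta)=\sqrt{\frac{2\big[\ln(1/\beta)+6q^2M+2\ln(2+q\ln n)\big]}{(1-3/q)\,n}}.$$
Given deterministic confidence levels $\beta_t\in(0,1]$, define
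$$\mathcal A_t=\begin{cases}\{p\in\Delta_M:\|p-\hat p_t\|_1\le r(n_t,\beta_t)\}&\text{if }\tau\le t\text{ and }n_t\ge1,\\ \Delta_M&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition IV.4** (Conditional coverage). *For all $P\in\mathcal P$, $t\in\mathbb N$ and $i\in W$,*
$$\mathbb P[P_i\in\mathcal A_t\mid w_t=i]\ge1-\beta_t.$$

*Proof.* For $k\in\mathbb N$, let $m_k=(1-1/q)^{-k}$ and
$$\epsilon_k^2=\frac{2\big[\ln(1/\beta_t)+6q^2M+\ln((k+1)(k+2))\big]}{(1-2/q)\,m_k}.$$
If $m_k\le n<m_{k+1}$, then $m_k>(1-1/q)n$ and $k\le q\ln n$, so $\epsilon_k\le r(n,\beta_t)$. By Theorem IV.3, the conditional probability that $P_i\notin\mathcal A_t$ and $m_k\le n_t<m_{k+1}$ is at most $\beta_t/((k+1)(k+2))$. These bounds sum to $\beta_t$. ∎

The transition counts and the current mode determine $S_t$. Hence (3) uses the same learner state as [1, Ex. II.5], and it satisfies the coverage condition of [1, Assumption II.2]. The feasibility and stability results of [1] thus apply to it under their own hypotheses.

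**Corollary IV.5** (Mode-safe MPC). *Let $\beta_t<\alpha$ and $\hat\alpha_t=(\alpha-\beta_t)/(1-\beta_t)$. Any controller whose inputs satisfy*
$$\max_{p\in\mathcal A_t}\mathrm{AV@R}^p_{\hat\alpha_t}[g(x_t,u_t,w_t,\cdot)]\le0$$
*at all times is mode-safe. This includes the MPC scheme of [1] with the sets (3), provided that it is initially feasible and its terminal set is robust control invariant for this learner.*

*Proof.* If $P_{w_t}\in\mathcal A_t$, then the violation probability given the past is at most $\hat\alpha_t$, by the standard property of the average value-at-risk [1, eq. (9)]. Proposition IV.4 therefore bounds the left side of (1) by $\hat\alpha_t+(1-\hat\alpha_t)\beta_t=\alpha$. The last claim follows from recursive feasibility [1, Prop. IV.2]. ∎

Take the polynomial levels $\beta_t=\beta_0(1+t)^{-c}$, $c>1$, suggested in [1]. Then $q\to\infty$ and $q^2=O((\ln t)^{2/3})$. For fixed $M$, it follows that
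$$r(n,\beta_t)=(1+o(1))\sqrt{2\big(M\ln2+\ln(1/\beta_t)\big)/n}$$
as $t\to\infty$, uniformly in $1\le n\le t$. The square root is the $\ell_1$ radius of [2]. The convergence is slow, and we have not optimized the constants.

Together, the two bounds identify the kernels that can be learned.

**Corollary IV.6** (Dichotomy). *Let $P\in\mathcal P$, and suppose that $w_0$ is recurrent, with communicating class $S$.*

*(i) If $S$ meets every cycle of $G$, then the sets (3) with polynomial levels satisfy $\max_{p\in\mathcal A_t}\|p-P_{w_t}\|_1\to0$ almost surely.*

*(ii) Otherwise, there is an edge $(i,k)$ with $i\in S$ and $P_{ik}=0$ such that every mode-safe controller, for every plant, satisfies $\mathbb P_P[E_t(k)\mid w_t=i]\le\alpha$ for all $t$.*

*Proof.* In case (i), $\tau$ is almost surely finite. By the ergodic theorem, the visit counts in $S$ grow linearly and the empirical rows converge, so the radii and the estimation errors tend to zero.

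In case (ii), take a cycle disjoint from $S$ and a shortest path in $G$ from $S$ to it. Let $(i,k)$ be its first edge. The vertices of the path other than $i$, together with the cycle, form a trap $U\ni k$ that is disjoint from $S$. Since $S$ is closed, $P_{ik}=0$ and $T_U=\infty$ almost surely. Now apply Theorem III.1. ∎

In case (ii), the controller must guard forever against a transition that never occurs.

### C. What the data reveal before the cover time

Let $G$ be complete and $P\in\mathcal P^\circ$. For nonempty $S\subseteq W$, let $\rho\le1$ and $h>0$ be the Perron eigenvalue and right eigenvector of $(P_{yz})_{y,z\in S}$. The matrix
$$P^S_{yz}=\frac{P_{yz}h_z}{\rho h_y},\qquad y,z\in S,$$
is the classical kernel of the chain conditioned to remain in $S$ [10]. We extend its rows by zeros outside $S$.

**Proposition IV.7.** *In this setting, the law of $w_{[0,t]}$ given $w_t=i$ and $S_t=S$ depends on $P$ only through $P^S$. Moreover, for all $t$, $i$ and $\beta\in(0,1]$,*
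$$\mathbb P_P\big[n_t\ge1,\ \|\hat p_t-P_i^{S_t}\|_1>r(n_t,2^{-M}\beta)\ \big|\ w_t=i\big]\le\beta.$$

*Proof.* For walks in $S$ of length $t$ from $w_0$ to $i$, the weights under $P$ and $P^S$ are proportional. Hence the law under $P$ given $w_t=i$ and $S_t\subseteq S$ equals the law under $P^S$ given $w_t=i$. This proves the first claim.

For the second, apply Proposition IV.4 to $P^S$ on the complete graph on $S$, noting that $r$ increases with $M$. It shows that the event $\{S_t=S\}$ contributes at most $2^{-M}\beta$. (If $|S|=1$, the error is zero.) Sum over $S$. ∎

Since $P_{ii}\le P^S_{ii}$, the data give a conditionally valid upper bound on the probability of *staying* in the current mode, even before $\tau$. This explains the restriction $k\ne i$ in Theorem III.1.

## V. Conclusions

For a fixed initial mode, chance constraints that must hold given the current mode, for every kernel, limit what a controller can learn. An unvisited trap forces it to guard against every change of mode that leads into or next to the trap. Once every trap has been visited, ordinary $\ell_1$ ambiguity sets with an enlarged radius are conditionally valid, and the enlargement factor tends to one for polynomial confidence levels. The scheme of [1] can therefore be made mode-safe by changing only its ambiguity sets.

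## Appendix

### Proof of Lemma IV.1

We use a last-exit decomposition, in the spirit of classical lower bounds for renewal sequences [11].

Let $\pi$ be a stationary distribution of $P$, and choose $y$ with $\pi_y\ge1/M$. Write $R(L)=(P^L)_{yy}$, so that $R(0)=1$ and $R(L+L')\ge R(L)R(L')$. Given a list $l_1,\dots,l_J$, let $s_r=l_1+\dots+l_r$, with $s_0=0$. For $0\le r\le J$, let $\eta_r$ be the probability that a chain located at $y$ at time $s_r$ is not at $y$ at any of the times $s_{r+1},\dots,s_J$. In particular, $\eta_J=1$.

For the stationary chain, $\pi_y\eta_r$ is the probability that $s_r$ is the last of the times $s_0,\dots,s_J$ spent at $y$. These events are disjoint, so
$$\sum_{r=0}^{J-1}\eta_r\le M-1. \tag{4}$$
The same decomposition for a chain located at $y$ at time $s_r$ gives
$$1=R(s_J-s_r)+\sum_{k=r}^{J-1}R(s_k-s_r)\,\eta_k. \tag{5}$$

Define
$$F_r=\sum_{B\subseteq\{r+1,\dots,J\}}R\Big(\sum_{k>r,\ k\notin B}l_k\Big)\prod_{k\in B}\eta_{k-1}.$$
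Grouping the nonempty sets $B$ by $\min B=k+1$ and using supermultiplicativity of $R$, we obtain
$$F_r\ge R(s_J-s_r)+\sum_{k=r}^{J-1}R(s_k-s_r)\,\eta_kF_{k+1}.$$
Since $F_J=1$, backward induction and (5) give $F_0\ge1$. On the other hand, by (4),
$$\sum_{B\subseteq\{1,\dots,J\}}2^{|B|}\prod_{k\in B}\eta_{k-1}=\prod_{r=0}^{J-1}(1+2\eta_r)\le e^{2(M-1)}.$$
Hence some set $B$ satisfies
$$R\Big(\sum_{k\notin B}l_k\Big)\ge2^{|B|}e^{-2(M-1)}.$$
As $R\le1$, this set also satisfies $|B|\le2(M-1)/\ln2\le3M$. ∎

### Proof of Lemma IV.2

We first show that, if $S$ meets every cycle of $G$, then
$$(P^L)_{yy}\le\sum_{j\in S}(P^L)_{jj}. \tag{6}$$
This is clear if $y\in S$ or $L=0$. Otherwise, every closed walk in $G$ of length $L$ at $y$ meets $S$. Rotate it to start at its first visit to $S$, which preserves its weight. The walk cannot return to $y$ before that visit, since it would then contain a cycle avoiding $S$. Thus the original starting point is the last occurrence of $y$ in the rotated walk. The rotation is therefore injective, and (6) follows.

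Next, for every mode $j$,
$$\begin{aligned}\mathbb P[w_{s+L}=i]&\ge\sum_{r=0}^s\mathbb P[T_j=r]\,(P^L)_{jj}\,(P^{s-r})_{ji}\\&=(P^L)_{jj}\,\mathbb P[j\in S_s,\ w_s=i].\end{aligned}$$
Sum over $j\in W$ and apply (6) to $S=S_s$ on the event $\{\tau\le s\}$. ∎

### Proof of Theorem IV.3

We use Hoeffding's inequality [12, Thms. 1 and 4] in the following form. The mean of $n$ draws with values in $[0,1]$, taken independently or without replacement from a finite population, deviates from its expectation by at least $\delta$ in a given direction with probability at most $e^{-2n\delta^2}$.

**Step 1: Parameters.** Let $\gamma=m\epsilon^2/2$. We may assume $\epsilon\le2$ and $(1-2/q)\gamma>6q^2M$, since the claim is otherwise trivial. Set
$$K=4qM,\quad b=\lfloor m/K\rfloor,\quad m'=(K-4M)b,\quad\gamma'=m'\epsilon^2/2,\quad\Lambda=(K+1)\ln2.$$
Then $\Lambda\le3qM$. Since $m\ge m'\ge(1-1/q)m-K$,
$$\gamma\ge\gamma'\ge(1-1/q)\gamma-8qM. \tag{7}$$
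In particular, $\gamma'\ge6q^2M-8qM>\Lambda$. Hence $b\ge1$ and
$$\delta:=\sqrt{\Lambda/(2m')}<\epsilon/2.$$

**Step 2: Excursions.** An *excursion* is a walk of positive length from $i$ to $i$ with no visit to $i$ in between. A walk from $w_0$ that ends at $i$ at time $t$ decomposes uniquely into an initial segment, up to its first visit to $i$, followed by $n_t$ excursions. Its weight is the product of the weights of these pieces. The excursions whose first step goes to $v$ have total weight at most $P_{iv}$.

Fix $A\subseteq W$. The *excess* of a list of excursions is the fraction of them whose first step goes to $A$, minus $P_i(A)$. Let $\mathcal B$ be the set of walks of length $t$ from $w_0$ to $i$ with $\tau\le t$ and $n_t\ge m$ whose full list of excursions has excess at least $\epsilon/2$. Since $\|p-p'\|_1=2\max_A(p(A)-p'(A))$, the event in the theorem is covered by the $2^M$ sets $\mathcal B$ obtained in this way.

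**Step 3: Balancing.** Divide the first $Kb$ excursions of a walk in $\mathcal B$ into $K$ consecutive blocks of size $b$. Call the walk *balanced* if, for every $D\subseteq\{1,\dots,K\}$ with $|D|\ge K-4M$, the excursions in the blocks indexed by $D$ together have excess at least $\epsilon/2-\delta$. Let $\mathcal B'\subseteq\mathcal B$ be the set of balanced walks.

Permuting all $n_t$ excursions preserves both the weight and membership in $\mathcal B$. This is the symmetry used in [13] and [8]. After a uniformly random permutation, the blocks indexed by $D$ form a sample without replacement of size at least $m'$. The permuted walk is therefore unbalanced with probability at most $2^Ke^{-2m'\delta^2}=1/2$. It follows that
$$\mathbb P[\mathcal B]\le2\,\mathbb P[\mathcal B']. \tag{8}$$

**Step 4: Deletion.** Let $y$ be the mode from Lemma IV.1. Given a balanced walk, mark every block in which some mode is visited for the first time. At most $M$ blocks are marked. Apply Lemma IV.1 to the lengths of the unmarked blocks. This yields a set $D$ of at least $K-4M$ unmarked blocks whose total length $L\le t$ satisfies
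$$(P^L)_{yy}\ge e^{-2(M-1)}. \tag{9}$$

Deleting these blocks leaves a walk of length $t-L$ from $w_0$ to $i$ that visits the same modes. The original walk is determined by $D$, the list $\mathbf e$ of deleted excursions and the remaining walk. Writing $\mathrm{wt}(\mathbf e)$ for the product of the weights in $\mathbf e$, we get
$$\mathbb P[\mathcal B']\le\sum_{|D|\ge K-4M}\ \sum_{\mathbf e}\mathrm{wt}(\mathbf e)\;\mathbb P\big[w_{t-L(\mathbf e)}=i,\ \tau\le t-L(\mathbf e)\big].$$
Here $\mathbf e$ ranges over the lists of $|D|b$ excursions that have excess at least $\epsilon/2-\delta$ and whose total length $L(\mathbf e)\le t$ satisfies (9).

By Lemma IV.2 and (9), the last factor is at most $Me^{2(M-1)}\,\mathbb P[w_t=i]$, regardless of $\mathbf e$. We may now drop the restrictions on $L(\mathbf e)$. The lists with prescribed first steps $v_1,v_2,\dots$ have total weight at most $\prod_kP_{iv_k}$. Hoeffding's inequality for independent draws therefore gives
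$$\sum_{\mathbf e}\mathrm{wt}(\mathbf e)\le e^{-2m'(\epsilon/2-\delta)^2}=e^{-(\sqrt{\gamma'}-\sqrt\Lambda)^2}.$$

**Step 5: Conclusion.** There are at most $2^K$ sets $D$ and $2^M$ sets $A$. Using (8), the conditional probability in the theorem is at most
$$2^M\,2^{K+1}\,Me^{2(M-1)}\,e^{-(\sqrt{\gamma'}-\sqrt\Lambda)^2}\le\exp\big(3M-\gamma'+2\sqrt{\gamma'\Lambda}\big),$$
because $2^{K+1}=e^\Lambda$ and $M(2/e)^M\le e^2$. Finally, $2\sqrt{\gamma'\Lambda}\le\gamma/q+q\Lambda$. Together with (7) and $\Lambda\le3qM$, this bounds the exponent by
$$(3+8q+3q^2)M-(1-2/q)\gamma\le6q^2M-(1-2/q)\gamma,$$
where the last inequality uses $q\ge3$. ∎
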